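\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Mb}{\mathbf M}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Sigb}{\boldsymbol\Sigma}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Complexity Dichotomy for the Existence of Maximum Likelihood Reciprocal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carli, Ferrante, Pavon and Picci reduced maximum likelihood identification of an $m$-dimensional reciprocal process of order $n$ and period $N>2n$ to a band extension problem for block-circulant matrices. They showed that positive definite Toeplitz data are feasible when $N$ is large. We determine how hard it is to decide, for a prescribed period, whether the estimate exists for given rational samples. If $n=1$ or $N=2n+1$, this can be done in polynomial time. For every other fixed pair $(n,N)$, with $m$ part of the input, the question is polynomial-time equivalent to general semidefinite feasibility. For the same pairs, and for $m$ in an arithmetic progression, we also prove two unconditional worst-case bounds. Every feasibility criterion based on the signs of finitely many polynomials in the data has degree $2^{\Omega(m)}$. Moreover, bounded integer samples with a well-conditioned Toeplitz covariance can have an estimate of magnitude $2^{2^{\Omega(m)}}$.
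\end{abstract}

\section{Introduction}

Reciprocal processes describe signals on a finite interval through a two-sided recursion. Models of order one, in which each variable interacts with its two neighbors, were studied by Levy, Frezza and Krener \cite{LFK} and, on the discrete circle, by Sand \cite{Sand}. Carli, Ferrante, Pavon and Picci \cite{CFPP} treated stationary models of arbitrary order $n$. The maximum likelihood estimate of such a model is the inverse of the maximum entropy block-circulant extension of $n+1$ sample covariance lags, provided that these lags are \emph{feasible}, that is, have some positive definite block-circulant extension.

On the integer line, feasibility just means that the Toeplitz matrix $\Tb_n$ of the data is positive definite. On the circle this suffices when the period $N$ exceeds a bound depending on the data \cite[Theorem V.1]{CFPP}. In identification, however, the period comes with the observations. One would therefore like to improve this sufficient condition to an exact test for each $N$, comparable in simplicity to $\Tb_n>0$. It is suggested in \cite[Section IV]{CFPP} that the circulant problem is harder than the Toeplitz one, but no lower bound is given there.

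In this paper we find how far such an improvement can go when the dimension $m$ of the process grows. For sample data and order one there is an exact polynomial-time test, for every period. For $n\ge2$ and any fixed $N\ge 2n+2$, an exact test would decide every linear matrix inequality (LMI). This happens already for $n=2$ and $N=6$, where a single block of the covariance is unknown. In the same range we show, without any complexity assumption, that there is no criterion of polynomial degree and that the estimate can have exponentially many digits before the decimal point.

The results are stated in Section \ref{sec:main}, and order one is treated in Section \ref{sec:one}. In Section \ref{sec:rigid} we construct a linear constraint which forces six quadratic forms to be copies of a single one. In Section \ref{sec:lmi} it is used to encode an arbitrary LMI in a set of samples, and the lower bounds follow in Section \ref{sec:lower}. Section \ref{sec:rel} discusses related work.

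\section{The identification problem and the main results}\label{sec:main}

Throughout, $n\ge1$, $N>2n$, $\omega=e^{2\pi\mathrm j/N}$, and time is taken modulo $N$. A \emph{banded} matrix will mean a symmetric block-circulant matrix $\Mb$ which acts on signals $y:\Z_N\to\R^m$ by
$$
(\Mb y)(t)=\sum_{k=-n}^nM_k\,y(t-k),\qquad M_{-k}=M_k\tp\in\R^{m\times m}.
$$
Its symbol is $M(z)=\sum_kM_kz^{-k}$. If $z^N=1$, then $\Mb$ maps the signal $z^tv$ to $z^tM(z)v$. Thus $\Mb\ge0$ if and only if $M(\omega^k)\ge0$ for all $k$. The positive definite banded matrices are the inverse covariances of the full rank stationary reciprocal processes of order $n$ \cite[Section III]{CFPP}.

Given samples $y^{(1)},\dots,y^{(T)}:\Z_N\to\R^m$, the \emph{maximum likelihood estimate} $\hat\Mb$ is the maximizer, if there is one, of
$$
L(\Mb)=\log\det\Mb-\frac1T\sum_{\tau=1}^T(y^{(\tau)})\tp\Mb\,y^{(\tau)}
$$
over the positive definite banded matrices. The sample lags are
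$$
\hat\Sigma_k=\frac1{NT}\sum_{\tau=1}^T\sum_{t\in\Z_N}y^{(\tau)}(t+k)\,y^{(\tau)}(t)\tp .
$$
An \emph{extension} of $\Sigma_0,\dots,\Sigma_n$ is a symmetric block-circulant matrix with $N\times N$ blocks whose first block column begins with these matrices. Its leading $(n+1)\times(n+1)$ block submatrix $\Tb_n$ is determined by the data. For the sample lags we write $\hat\Tb_n$. They always have the positive semidefinite extension $\hat\Sigb=[\hat\Sigma_{t-t'}]$.

We compare three decision problems. All inputs are rational and written in binary, and the sizes of the matrices are part of the input.

\begin{problem}\label{p:ml}
Given samples, decide whether $\hat\Mb$ exists.
\end{problem}

\begin{problem}\label{p:ext}
Given $\Sigma_0,\dots,\Sigma_n$, decide whether they have a positive definite extension.
\end{problem}

\begin{problem}\label{p:lmi}
Given symmetric matrices $A_1,\dots,A_r$, decide whether $\sum_lx_lA_l>0$ for some $x\in\R^r$.
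\end{problem}

A strict affine LMI is brought to the last form by homogenizing and adding the scalar block $x_0>0$. Strict and non-strict rational semidefinite feasibility are polynomial-time many-one equivalent \cite[Proposition 1]{Mei}. Hence Problem \ref{p:lmi} is the general semidefinite feasibility problem, for which no polynomial-time algorithm is known. Comparison of integers given by arithmetic circuits reduces to it \cite{TV}, and so do simple stochastic games \cite{BLS}.

\begin{theorem}\label{t:dich}
(a) If $n=1$ or $N=2n+1$, Problem \ref{p:ml} is solvable in deterministic polynomial time, even with $N$ part of the input.

(b) For every fixed $n\ge2$ and $N\ge2n+2$, Problems \ref{p:ml}, \ref{p:ext} and \ref{p:lmi} are polynomial-time many-one equivalent. This remains true if Problem \ref{p:ml} is restricted to integer samples with $\hat\Tb_n>0$.
\end{theorem}

A \emph{sign criterion} is a rule which decides feasibility from the signs of finitely many real polynomials in the entries of $\Sigma_0,\dots,\Sigma_n$. On the line, the leading minors of $\Tb_n$ give such a rule, of degree $m(n+1)$. Let $\varphi$ denote Euler's function.

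\begin{theorem}\label{t:uncond}
Fix $n\ge2$ and $N\ge2n+2$. There is a constant $C=C(n,N)$ such that the following hold for every integer $\kappa\ge2$ and $m=358\,\varphi(N)\,\kappa$.

(a) Every sign criterion involves a polynomial of degree at least $2^{\kappa-1}$. This is so even if the criterion need only be correct when $\Tb_n$ is positive definite with condition number at most $C$.

(b) There is a set of at most $(2n+2)m$ samples, with integer entries of modulus at most $C$, such that $\hat\Tb_n$ has condition number at most $C$ and $\hat\Mb$ exists, but $\hat\Mb$ has an entry of size at least $2^{2^\kappa}/C$. Every positive definite extension of their lags has condition number at least $2^{2^\kappa}/C$.
\end{theorem}

All proofs use the following standard duality; compare \cite{Uhler,BS}.

\begin{definition}
An \emph{annihilator} of the samples is a nonzero banded matrix $\Mb\ge0$ with $\Mb y^{(\tau)}=0$ for all $\tau$.
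\end{definition}

\begin{lemma}\label{l:dual}
The following are equivalent: (i) $\hat\Mb$ exists; (ii) $\hat\Sigma_0,\dots,\hat\Sigma_n$ have a positive definite extension; (iii) there is no annihilator. In that case $\hat\Mb^{-1}$ is an extension.
\end{lemma}

\begin{IEEEproof}
For any extension $\Sigb$ of the sample lags and any banded $\Mb$,
$$
\frac1T\sum_\tau(y^{(\tau)})\tp\Mb y^{(\tau)}=\tr(\Mb\Sigb).
$$
At a maximum of $L$, the block-circulant matrix $\hat\Mb^{-1}-\hat\Sigb$ is orthogonal to all banded matrices, so $\hat\Mb^{-1}$ is an extension. Thus (i) implies (ii). If $\Sigb>0$, then $\tr(\Mb\Sigb)>0$ for nonzero $\Mb\ge0$, so (ii) implies (iii). Under (iii), compactness gives $c>0$ with $\tr(\Mb\hat\Sigb)\ge c\tr\Mb$ for all banded $\Mb\ge0$. Then $L$ has compact superlevel sets, and (i) follows.
\end{IEEEproof}

\section{Reciprocal models of order one}\label{sec:one}

If $N=2n+1$, the only extension is $\hat\Sigb$ and one tests whether it is positive definite. In this section we let $n=1$ and complete the proof of Theorem \ref{t:dich}(a). We may assume $\hat\Tb_1>0$, since otherwise the estimate does not exist.

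\begin{lemma}\label{l:red}
One can compute in polynomial time rational square matrices $F_1,F_{-1}$, of size at most $m$ and possibly empty, with the following property. An annihilator exists if and only if there is a complex matrix $G\ne0$ such that
\begin{equation}\label{e:G}
G\,(I+z^{-1}F_1+zF_{-1})\ \text{ is Hermitian and }\ge0\quad\text{whenever }z^N=1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal T$ be the span of all triples $(y^{(\tau)}(t-1),y^{(\tau)}(t),y^{(\tau)}(t+1))$. A banded matrix kills the samples exactly when
\begin{equation}\label{e:kill}
M_1u+M_0v+M_{-1}w=0\qquad\text{for all }(u,v,w)\in\mathcal T .
\end{equation}
As $\hat\Tb_1>0$, the projection of $\mathcal T$ on its first two components is onto. We can therefore compute rational matrices $A,B$ and a rational subspace $U_0$ with
$$
\mathcal T=\{(u,\,v,\,Av+Bu+w):\ u,v\in\R^m,\ w\in U_0\}.
$$
Let $U$ be the smallest subspace which contains $U_0+\ker A^m$ and is invariant under $A$ and $B$. A basis is obtained by successively applying $A$ and $B$ to the generators and keeping independent vectors. Only products of at most $m$ factors occur, so this takes polynomial time.

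Let $\Mb$ be an annihilator and $\mathcal N=\ker M_0$. We claim that $U\subset\mathcal N$. Since $\Mb\ge0$, we have $M_{\pm1}\mathcal N=0$. By \eqref{e:kill}, the middle component of a triple is determined modulo $\mathcal N$ by the outer ones modulo $\mathcal N$. Hence the image of $\mathcal T$ in $(\R^m/\mathcal N)^3$ has dimension at most $2\dim(\R^m/\mathcal N)$. Its projection on the first two components is onto, and so is injective. This says that $U_0\subset\mathcal N$ and that $\mathcal N$ is invariant under $A$ and $B$. Applying \eqref{e:kill} to $(0,v,Av)$ shows that $Av\in\mathcal N$ implies $v\in\mathcal N$. Thus $\ker A^m\subset\mathcal N$, and the claim follows.

We may consequently replace the samples by their images in $\R^m/U$. There $A$ is invertible, and the triples are the solutions of
$$
v+F_1u+F_{-1}w=0,\qquad F_1=A^{-1}B,\quad F_{-1}=-A^{-1}.
$$
Since $u,w$ are free, \eqref{e:kill} becomes $M_{\pm1}=M_0F_{\pm1}$. So the annihilators correspond to the nonzero real solutions $G=M_0$ of \eqref{e:G}. Finally, a complex solution satisfies $G\ge0$, by averaging over $z$, and $\bar G$ is also a solution. Then $G+\bar G$ is a real solution, nonzero if $G$ is.
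\end{IEEEproof}

Condition \eqref{e:G} is still an LMI, but its solvability can be read from finitely many candidates. Consider complex polynomials in noncommuting variables $x_1,x_{-1}$, with the conjugate-linear, order-reversing involution given by $x_1^*=x_{-1}$. Put $\ell_z=1+z^{-1}x_1+zx_{-1}$. The substitution $x_{\pm1}\mapsto F_{\pm1}$ makes the complexification $V$ of $\R^m/U$ a module. The \emph{character} $\chi(p)$ of a module is the trace of the action of $p$ on it.

\begin{lemma}\label{l:char}
Condition \eqref{e:G} has a nonzero solution if and only if the character of some simple quotient module of $V$ satisfies
\begin{equation}\label{e:chi}
\chi(p^*\ell_z\,p)\ge0\qquad\text{for all }p\text{ and all }z\text{ with }z^N=1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
As $N\ge3$, a solution has $G\ge0$ and $GF_{\pm1}=F_{\mp1}\tp G$. So $\ker G$ is a submodule. In the inner product which $G$ defines on $V/\ker G$, the operators $F_1,F_{-1}$ are mutually adjoint and each $\ell_z$ is positive semidefinite. This quotient is thus an orthogonal sum of simple modules. Each of them is a quotient of $V$ and satisfies \eqref{e:chi}.

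Conversely, let a simple quotient $\mathcal S$ satisfy \eqref{e:chi}. Averaging over $z$ shows that $(q,p)\mapsto\chi(q^*p)$ is a positive semidefinite Hermitian form. By Burnside's theorem the polynomials act on $\mathcal S$ as the whole algebra $\operatorname{End}\mathcal S$. The null space of the form therefore consists of the polynomials acting as zero. We get an inner product on $\operatorname{End}\mathcal S$ in which left multiplication by each $\ell_z$ is positive semidefinite. Restrict it to a minimal left ideal, which is isomorphic to $\mathcal S$, and pull it back along $V\to\mathcal S$. The result is a nonzero solution of \eqref{e:G}.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{t:dich}(a).}
It remains to test \eqref{e:chi}. The characters are found by the standard method; see \cite{FR}. Compute a rational basis of the unital algebra $\mathcal A$ generated by $F_{\pm1}$. By Dickson's criterion its radical is
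$$
\mathcal R=\{a\in\mathcal A:\ \tr(ab)=0\text{ for all }b\in\mathcal A\}.
$$
The module $V'=V/\mathcal RV$ is semisimple and has the same simple quotients as $V$. The center of the image of $\mathcal A$ in $\operatorname{End}V'$ is spanned by the projectors on the $h\le m$ isotypic components. Compute a rational basis $c_1,\dots,c_h$ of this center. For some $t\in\{0,\dots,h^3\}$, the element $c=\sum_it^{i-1}c_i$ has $h$ distinct eigenvalues, since each coincidence is a nontrivial equation of degree less than $h$ in $t$. Its minimal polynomial $\mu$ is square-free. The spectral projector of $c$ at a root $\lambda$ of $\mu$ is $E(\lambda)$, where $E$ is a matrix polynomial with rational coefficients, obtained by division and inversion of $\mu'$ modulo $\mu$. Up to positive factors, the characters sought are $\chi_\lambda(p)=\tr_{V'}(E(\lambda)\,p)$.

Next, $\chi_\lambda(p^*\ell_zp)$ depends only on the pair $(p(F),\,p^*(F)^*)$. This pair is a linear and multiplicative function of $p$. Compute words $w_i$ whose pairs form a basis of the range. Both their number and their lengths are at most $2m^2$. Then \eqref{e:chi} says that
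$$
\Gamma(\lambda,z)=\big[\chi_\lambda(w_i^*\,\ell_z\,w_j)\big]_{i,j}
$$
is Hermitian and positive semidefinite for $z^N=1$. The entries of $\Gamma$ are rational polynomials in $\lambda,z,\bar z$ of polynomial size, and semidefiniteness is expressed by the signs of the coefficients of the characteristic polynomial. The existence of a suitable root $\lambda$ of $\mu$ is thus a sentence of polynomial size in four real variables. Sentences over the reals with a fixed number of variables are decidable in polynomial time \cite{BPR}.
\hfill$\Box$

\section{A rigid constraint on quadratic forms}\label{sec:rigid}

The values of a symbol of order $n$ at $2n+2$ points satisfy one linear relation. Samples allow us to prescribe subspaces on which these values vanish. For $n\ge2$ we can use six of the points, and the relation then says that one sum of three quadratic forms equals another. We now construct an equation of this kind which has only one solution up to scale, although it is imposed only on a subspace of codimension $s$. The $s$ unused directions will later carry the constraints of an LMI.

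\subsection*{Notations}

Let $s\ge1$ and $R=12s+2$. On $\R^R$ let $S$ be the shift $Se_p=e_{p+1}$, with $Se_R=0$, and let $K=S-S\tp$. For $j=1,2,3$, let $\Pi_j$ project on the coordinates $p\equiv j$. All congruences in this section are modulo $3$. A complex $R\times R$ matrix is \emph{graded} if it commutes with the $\Pi_j$. Put
$$
f_i=e_{12i-8}+e_{12i-4}+e_{12i}\quad(1\le i\le s),\qquad \mathcal D=\{f_1,\dots,f_s\}^\perp .
$$
We call the multiples of $4$ \emph{marked} indices, and the three indices in $f_i$ a \emph{triple}. A triple contains one index of each residue modulo $3$. Every unmarked index has an unmarked neighbor in $[1,R]$, and every marked index has two. The space $\mathcal D$ has dimension $11s+2$. It is spanned by the unmarked $e_p$ and the differences $e_q-e_{q'}$ within triples.

\begin{lemma}\label{l:first}
Let $\sigma,\eta$ be graded and suppose that $u\tp(\eta+\sigma K-K\sigma)v=0$ for all $u,v\in\mathcal D$. Then $\eta=0$ and $\sigma$ is a multiple of $I$.
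\end{lemma}

\begin{IEEEproof}
Put $Z=\sigma K-K\sigma$ and $H=\eta+Z$. The matrix $\eta$ is supported on the positions $p\equiv q$, and $Z$ on the other positions. For $p\equiv q$ with $p,q<R$, both $Z_{p+1,q}$ and $Z_{p,q+1}$ equal $\sigma_{p+1,q+1}-\sigma_{pq}$. Hence, whenever the indices lie in $[1,R]$,
\begin{equation}\label{e:twin}
H_{pq}=H_{p+\delta,\,q-\delta}\qquad\text{if }\delta=\pm1\text{ and }q\equiv p+\delta .
\end{equation}

By hypothesis $H_{pq}=0$ if $p$ and $q$ are both unmarked. If $p$ is unmarked, the hypothesis also says that $H_{pq}$ is constant as $q$ runs over a triple. Choose $\delta$ so that $p+\delta$ is unmarked, and choose $q$ in the triple with $q\equiv p+\delta$. Then \eqref{e:twin} shows that the constant is zero. Thus the unmarked rows of $H$ vanish, and in the same way so do the unmarked columns.

Now let $p,q$ be marked. If $p\not\equiv q$, then \eqref{e:twin} gives $H_{pq}=0$. If $p\equiv q$, choose $p'$ in the triple of $p$ and $q'$ in that of $q$ so that $p,p',q'$ have three different residues. Then
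$$
0=(e_p-e_{p'})\tp H(e_q-e_{q'})=H_{pq}.
$$
So $H=0$, that is, $\eta=0$ and $Z=0$. It follows that $\sigma$ commutes with $S=\sum_j\Pi_{j+1}K\Pi_j$, where $\Pi_4=\Pi_1$, and with $S\tp=S-K$. These two matrices generate the full matrix algebra, so $\sigma$ is scalar.
\end{IEEEproof}

\begin{definition}
A number $\eps>0$ is \emph{rigid} if the only graded matrices $\alpha,\beta$ with
\begin{equation}\label{e:rigid}
u\tp(I+\eps K)\tp\alpha\,(I+\eps K)v=u\tp(I-\eps K)\tp\beta\,(I-\eps K)v\qquad(u,v\in\mathcal D)
\end{equation}
are $\alpha=\beta=cI$, $c\in\C$.
\end{definition}

\begin{lemma}\label{l:rigid}
Fewer than $2R^2$ positive numbers fail to be rigid. If $\eps$ is rigid, each $\Pi_j(I\pm\eps K)$ maps $\mathcal D$ onto $\Pi_j\R^R$.
\end{lemma}

\begin{IEEEproof}
Substitute $\alpha=\sigma+\eps\eta$ and $\beta=\sigma-\eps\eta$ in \eqref{e:rigid} and divide by $2\eps$. We obtain
$$
u\tp(\eta+\sigma K-K\sigma-\eps^2K\eta K)\,v=0\qquad(u,v\in\mathcal D).
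$$
This linear system has at most $2R^2$ unknowns and always has the solution $(\sigma,\eta)=(I,0)$. At $\eps=0$ its kernel is one-dimensional by Lemma \ref{l:first}. Take a largest minor which is nonzero at $\eps=0$. It is a polynomial of degree less than $2R^2$ in $\eps^2$, and the kernel is one-dimensional wherever it does not vanish. This proves the first assertion.

If $0\ne a\in\Pi_j\R^R$ were orthogonal to $(I+\eps K)\mathcal D$, then $\alpha=aa\tp$, $\beta=0$ would solve \eqref{e:rigid}. The other sign is treated in the same way.
\end{IEEEproof}

\section{Linear matrix inequalities on the discrete circle}\label{sec:lmi}

From now on $n\ge2$ and $N\ge2n+2$ are fixed. Given real $d\times r$ matrices $X_i,Y_i$, $1\le i\le s$, let $\mathcal G$ be the space of Hermitian $d\times d$ matrices $G$ with
\begin{equation}\label{e:cone}
\sum_{i=1}^s\big(X_i\tp GY_i+Y_i\tp GX_i\big)=0,
\end{equation}
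and let $\mathcal G_+=\{G\in\mathcal G:G\ge0\}$. We assume that
\begin{equation}\label{e:dom}
\sum_iY_i\tp GY_i\le\sum_iX_i\tp GX_i\qquad\text{for all Hermitian }G\ge0 .
\end{equation}
This can always be arranged by appending the pairs $(Y_i,0)$ to the list, which doubles $s$ and leaves $\mathcal G$ unchanged.

\begin{theorem}\label{t:sim}
Under \eqref{e:dom}, there are $T\le(2n+2)m$ samples of dimension
$$
m=\big((11s+2)d+r\big)\,\varphi(N)
$$
with the following properties.
\begin{enumerate}
\item The estimate $\hat\Mb$ exists if and only if $\mathcal G_+=\{0\}$.
\item For given $s,d,r$, the number $T$ is fixed and the samples are affine functions of the $X_i,Y_i$. For rational $X_i,Y_i$ they are rational and computable in polynomial time.
\item $\hat\Tb_n>0$. If all $X_i,Y_i$ have operator norm at most $1$, then $c_1I\le T\,\hat\Tb_n\le c_2I$, with positive constants depending only on $n,N,s$.
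\end{enumerate}
\end{theorem}

The proof requires three lemmas. The first concerns real trigonometric polynomials $p$ of degree at most $n$. Their values at any $2n+1$ distinct points of the unit circle are arbitrary and determine $p$. So their values at $2n+2$ distinct points satisfy exactly one linear relation up to scale, and its coefficients are real and nonzero. For points in cyclic order the coefficients alternate in sign. Indeed, a nonzero $p$ which vanishes at all but two consecutive points has no further zeros, and so has the same sign at those two. In particular, there are $\gamma_k>0$ with
$$
\sum_{k=1}^{2n+2}(-1)^k\gamma_k\,p(\omega^k)=0\qquad\text{for all }p .
$$
For $q$ in the hyperplane $\mathcal H=\{q\in\R^6:\sum_k(-1)^kq_k=0\}$, we can therefore define $p_q$, linearly in $q$, by
$$
\gamma_k\,p_q(\omega^k)=q_k\quad(1\le k\le6),\qquad p_q(\omega^k)=0\quad(7\le k\le2n+2).
$$
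Let $\Delta=\{(a,a,b,b,c,c):a,b,c\ge0,\ a+b+c=1\}\subset\mathcal H$.

\begin{lemma}\label{l:rho}
There is $\rho=\rho(n,N)\in(0,1]$ such that $p_q(\omega^k)>0$ for $2n+2<k\le N$, whenever $q\in\mathcal H$ is within $\rho$ of $\Delta$ in the maximum norm.
\end{lemma}

\begin{IEEEproof}
If $q$ is a vertex of $\Delta$, then $p_q$ vanishes on $n$ pairs $\{\omega^{2i-1},\omega^{2i}\}$ of adjacent roots of unity. These are all its zeros and they are simple. Hence $p_q$ has one sign at all the other $N$-th roots of unity, and this sign is positive. The assertion follows on $\Delta$ by linearity, and near $\Delta$ by compactness.
\end{IEEEproof}

Fix a rigid rational $\eps\le\rho/15$. By Lemma \ref{l:rigid}, one is found by Gaussian elimination among the reciprocals of $2R^2$ consecutive integers starting from $\lceil15/\rho\rceil$.

Let $V=(\R^d\otimes\mathcal D)\oplus\R^r$. We identify it with $\R^\nu$, $\nu=(11s+2)d+r$, by choosing a basis of $\mathcal D$ among the spanning vectors listed earlier. For $v=(u,w)\in V$ define vectors of $\R^d\otimes\R^R$ by
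$$
\xi v=u+\sum_iX_iw\otimes f_i,\qquad \zeta v=(I\otimes K)\,\xi v+\sum_iY_iw\otimes f_i ,
$$
and put
$$
\Phi_{2j-1}=(I\otimes\Pi_j)(\xi-\eps\zeta),\qquad\Phi_{2j}=(I\otimes\Pi_j)(\xi+\eps\zeta),\qquad j=1,2,3 .
$$
By Lemma \ref{l:rigid}, both maps are onto $\R^d\otimes\Pi_j\R^R$, even when restricted to $w=0$. Finally, let
$$
\mathcal V_k=\ker\Phi_k\quad(1\le k\le6),\qquad\mathcal V_k=V\quad(7\le k\le2n+2).
$$

\begin{lemma}\label{l:six}
Hermitian $\nu\times\nu$ matrices $Q_1,\dots,Q_6$ satisfy $Q_k\mathcal V_k=0$ and $\sum_k(-1)^kQ_k=0$ if and only if, for some $G\in\mathcal G$,
\begin{equation}\label{e:Q}
Q_k=\Phi_k\tp(G\otimes I)\Phi_k,\qquad k=1,\dots,6 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The matrix $K$ is skew-symmetric. The $f_i$ are orthogonal to $\mathcal D$ and to each other, and have squared length $3$. So for any Hermitian $G$, and for $v=(u,w)$ and $v'=(u',w')$, the matrices \eqref{e:Q} satisfy
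\begin{align*}
v\tp\Big(\sum_k(-1)^kQ_k\Big)v'
&=2\eps\big[(\xi v)\tp(G\otimes I)\zeta v'+(\zeta v)\tp(G\otimes I)\xi v'\big]\\
&=6\eps\,w\tp\sum_i\big(X_i\tp GY_i+Y_i\tp GX_i\big)w' .
\end{align*}
Thus their alternating sum vanishes exactly when $G\in\mathcal G$.

It remains to show that every solution has the form \eqref{e:Q}. Since $Q_k$ kills $\ker\Phi_k$, we can write
$$
Q_{2j}=\Phi_{2j}\tp\boldsymbol\alpha\,\Phi_{2j},\qquad Q_{2j-1}=\Phi_{2j-1}\tp\boldsymbol\beta\,\Phi_{2j-1},
$$
with Hermitian $\boldsymbol\alpha,\boldsymbol\beta$ commuting with the three projectors $I\otimes\Pi_j$. These are $d\times d$ arrays of graded matrices. Restricted to $w=w'=0$, the relation $\sum_k(-1)^kQ_k=0$ is equation \eqref{e:rigid} for each pair of corresponding blocks. Rigidity gives $\boldsymbol\alpha=\boldsymbol\beta=G\otimes I$.
\end{IEEEproof}

Rational samples which impose a condition at $\omega^k$ also impose conjugate conditions at the points $\omega^{gk}$, with $g$ coprime to $N$. These points may come in a different cyclic order, so we must control all $g$ together. Let $\mathcal K_g$ be the cone of Hermitian-valued $\nu\times\nu$ trigonometric polynomials $P$, of degree at most $n$ and with complex coefficients, such that
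$$
P(z)\ge0\quad(z^N=1),\qquad P(\omega^{gk})\,\mathcal V_k=0\quad(1\le k\le2n+2).
$$

\begin{lemma}\label{l:face}
For each $g$ coprime to $N$ there is an injective linear map $\mathcal K_g\to\mathcal G_+$. For $g=1$ it is onto. Every nonzero $P\in\mathcal K_g$ has $\operatorname{rank}P(\omega^g)>1$.
\end{lemma}

\begin{IEEEproof}
Let $\sum_kc_kp(\omega^{gk})=0$ be the relation among the $2n+2$ distinct points $\omega^{gk}$, normalized by $c_1=-\gamma_1$. For $P\in\mathcal K_g$ the values with $k\ge7$ vanish. Hence $Q_k=(-1)^kc_kP(\omega^{gk})$, $k\le6$, have the form \eqref{e:Q} with $G\in\mathcal G$. As $Q_1\ge0$ and $\Phi_1$ is onto, $G$ is unique and positive semidefinite, and
$$
\operatorname{rank}P(\omega^g)=\operatorname{rank}G\cdot\operatorname{rank}\Pi_1 .
$$
If $G=0$, then $P$ vanishes at $2n+2$ points and so $P=0$. This proves the first and the last assertion.

Now let $G\in\mathcal G_+$, and write $\|\cdot\|$ for the seminorm defined by $G\otimes I$. For complex $v=(u,w)$ put $q_k(v)=\|\Phi_kv\|^2$. Then $q(v)\in\mathcal H$ by Lemma \ref{l:six}, and $v^*P(z)v=p_{q(v)}(z)$ defines a matrix trigonometric polynomial $P$. It has $\gamma_kP(\omega^k)=\Phi_k\tp(G\otimes I)\Phi_k$ for $k\le6$, and $P(\omega^k)=0$ for $7\le k\le2n+2$. Only positivity at the remaining roots of unity has to be checked. We have
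$$
\|\xi v\|^2=\|u\|^2+3\sum_iw^*X_i\tp GX_iw .
$$
Since $K$ has norm at most $2$, \eqref{e:dom} yields $\|\zeta v\|\le3\|\xi v\|$. If $\|\xi v\|=0$, then $q(v)=0$. Otherwise we may take $\|\xi v\|=1$. Then $q_{2j-1}(v)$ and $q_{2j}(v)$ differ from $\|(I\otimes\Pi_j)\xi v\|^2$ by at most $6\eps+9\eps^2\le\rho$. So $q(v)$ is within $\rho$ of $\Delta$, and Lemma \ref{l:rho} gives $P\in\mathcal K_1$.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{t:sim}.}
For $k\le6$, the restriction of $\Phi_k$ to $w=0$ is $I\otimes\Phi_k^0$, where $\Phi_k^0:\mathcal D\to\Pi_j\R^R$ is onto. Let $W_k^0$ be a rational basis matrix of $\ker\Phi_k^0$. Solving $\Phi_k(u,w)=0$ for $u$ with a rational right inverse of $\Phi_k^0$, we obtain a basis matrix of $\mathcal V_k$ of the form
\begin{equation}\label{e:W}
W_k=\begin{bmatrix}I_d\otimes W_k^0&\ \sum_i\big(X_i\otimes u_{ki}+Y_i\otimes u'_{ki}\big)\\0&I_r\end{bmatrix}.
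\end{equation}
The matrices $W_k^0$ and the rational vectors $u_{ki},u'_{ki}$ depend only on $s$ and $\eps$. For $7\le k\le2n+2$ take $W_k=I$, which is also of this form.

Let $\Omega$ be the companion matrix of the $N$-th cyclotomic polynomial. It is an integer matrix of size $\varphi(N)$ with $\Omega^N=I$. \emph{The samples are the columns of the matrix signals}
\begin{equation}\label{e:samples}
t\longmapsto W_k\otimes\Omega^{kt},\qquad k=1,\dots,2n+2 .
\end{equation}
Property 2 and the bound on $T$ follow from this description.

To prove property 1, choose an eigenbasis $\Omega h_g=\omega^gh_g$, indexed by the units $g$ modulo $N$. The complex span of the samples is spanned by the signals $\omega^{gkt}\,v\otimes h_g$ with $v\in\mathcal V_k$. If $\Mb$ is an annihilator, then
$$
(I\otimes h_g)^*M(z)(I\otimes h_g)\in\mathcal K_g\qquad\text{for each }g .
$$
These polynomials cannot all vanish, since at the roots of unity they are the diagonal blocks of a positive semidefinite matrix congruent to $M(z)$. Lemma \ref{l:face} gives $\mathcal G_+\ne\{0\}$.

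Conversely, if $\mathcal G_+\ne\{0\}$, take $0\ne P\in\mathcal K_1$. Let $\tilde h$ be the row vector with $\tilde hh_1=1$ and $\tilde hh_g=0$ for $g\ne1$. The complex block-circulant matrix with symbol $P(z)\otimes\tilde h^*\tilde h$ is nonzero and positive semidefinite, has bandwidth $n$, and kills the samples. As the samples are real, its real part is an annihilator. Property 1 now follows from Lemma \ref{l:dual}.

For property 3, identify a row vector $a=(a_0,\dots,a_n)$ with the polynomial $\sum_la_lz^l$, and put $a^g(z)=a(z)(I\otimes h_g)$. Norms are now Euclidean. After diagonalizing $\Omega$, we see that
$$
T\,a\hat\Tb_na^*=\frac1N\sum_{k,t}\Big\|\sum_la_l\big(W_k\otimes\Omega^{k(t+l)}\big)\Big\|^2
$$
lies within factors depending only on $N$ of $\sum_gJ_g$, where $J_g=\sum_k\|a^g(\omega^{gk})W_k\|^2$. This gives the upper bound.

For the lower bound, note first that no nonzero row polynomial $b$ of degree at most $n$ satisfies $b(\omega^{gk})W_k^0=0$ for all $k$. Otherwise $b^*b$ would contradict the last assertion of Lemma \ref{l:face}, applied with $d=1$ and $r=0$. Split $a^g=(a',a'')$ according to \eqref{e:W}. Applying this fact to each of the $d$ components of $a'$, we get $\|a'\|^2\le C'J_g$, with $C'$ depending only on $n,N,s$. The second block column of \eqref{e:W} then bounds the values of $a''$ at $2n+2$ points, and hence its coefficients, by a multiple of $J_g^{1/2}$. This multiple depends only on $n,N,s$ and a bound on the norms of the $X_i,Y_i$. Summing over $g$ completes the proof.
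\hfill$\Box$

\section{Lower bounds}\label{sec:lower}

\noindent{\bf Proof of Theorem \ref{t:dich}(b).}
Lemma \ref{l:dual} reduces Problem \ref{p:ml} to Problem \ref{p:ext}. The latter is a strict LMI in the unknown blocks, so it reduces to Problem \ref{p:lmi}.

Let symmetric $d\times d$ matrices $A_1,\dots,A_r$ be given. By the separation theorem, their span contains a positive definite matrix if and only if no nonzero $G\ge0$ satisfies $\tr(A_lG)=0$ for all $l$. Taking real parts shows that $G$ may be allowed to be complex Hermitian. Use the $rd$ pairs of $d\times r$ matrices
$$
X_{pl}=e_pe_l\tp,\qquad Y_{pl}=A_le_pe_l\tp\qquad(1\le p\le d,\ 1\le l\le r).
$$
The left side of \eqref{e:cone} is then $2\sum_l\tr(A_lG)\,e_le_l\tp$. Append the pairs needed for \eqref{e:dom} and apply Theorem \ref{t:sim}. In polynomial time we obtain samples with $\hat\Tb_n>0$ whose estimate exists exactly when the LMI is feasible. Multiplication by a common denominator makes them integer and preserves both properties.
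\hfill$\Box$

\medskip
For the unconditional bounds we encode repeated squaring, as in Khachiyan's example; see \cite{Ram,PK}. A bounded number $s$ of pairs suffices for this. As a result $m$ is linear in the number of squarings, and the constants in Theorem \ref{t:sim} do not depend on that number.

\begin{lemma}\label{l:square}
For each $\kappa\ge2$ there are $s=16$ pairs of matrices with $d=r=2\kappa$, depending affinely on $(a,b)\in[-1,1]^2$ and satisfying \eqref{e:dom}, such that
$$
\mathcal G_+=\{0\}\iff b<a^{2^\kappa}.
$$
Each matrix is a partial permutation matrix multiplied by one of $0,\pm1,a,b$.
\end{lemma}

\begin{IEEEproof}
Let $G^{(1)},\dots,G^{(\kappa)}$ be the $2\times2$ diagonal blocks of $G$. Consider the four families of equations
\begin{gather*}
G^{(l)}_{11}-G^{(l+1)}_{11}=0\quad(l<\kappa),\qquad G^{(l)}_{22}-\re G^{(l+1)}_{12}=0\quad(l<\kappa),\\
a\,G^{(1)}_{11}-\re G^{(1)}_{12}=0,\qquad b\,G^{(\kappa)}_{11}-G^{(\kappa)}_{22}=0 .
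\end{gather*}
Number the equations by $\iota=1,\dots,2\kappa$. Choose a family and one of its two terms. In equation $\iota$ this term reads $\theta\re G_{p(\iota)q(\iota)}$, and it lies in different diagonal blocks for different $\iota$. Associate with it the pair
$$
X=\sum_\iota e_{p(\iota)}e_\iota\tp,\qquad Y=\theta\sum_\iota e_{q(\iota)}e_\iota\tp,
$$
with sums over the family. This gives $8$ pairs, and $16$ after arranging \eqref{e:dom}. The diagonal entries of \eqref{e:cone} are twice the equations above. The other entries vanish automatically if $G$ is block diagonal.

Let $G\in\mathcal G_+$. If the common value $G_{11}^{(l)}$ is zero, then all $G^{(l)}_{12}$ vanish, hence so do all $G^{(l)}_{22}$, and $G=0$. Otherwise normalize this value to $1$. Positivity gives $G^{(1)}_{22}\ge a^2$ and $G^{(l+1)}_{22}\ge(G^{(l)}_{22})^2$, so $b\ge a^{2^\kappa}$. Conversely, if $b\ge a^{2^\kappa}$, take the block diagonal matrix with
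$$
G^{(l)}=\begin{bmatrix}1&a^{2^{l-1}}\\a^{2^{l-1}}&a^{2^l}\end{bmatrix}
$$
and raise its last diagonal entry to $b$. It belongs to $\mathcal G_+$.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{t:uncond}.}
Apply Theorem \ref{t:sim} to these pairs. The dimension is $(178\cdot2\kappa+2\kappa)\varphi(N)=358\,\varphi(N)\kappa$. The sample lags are polynomials of degree at most $2$ in $(a,b)$, they are feasible exactly when $b<a^{2^\kappa}$, and $c_1I\le T\hat\Tb_n\le c_2I$. All constants in this proof depend only on $n$ and $N$.

(a) Substitute the lags in the polynomials of a sign criterion, and discard those which become identically zero. At each point of the arc $b=a^{2^\kappa}$, $|a|<1$, one of the remaining polynomials vanishes. Otherwise all signs would be constant near that point, while feasibility is not. So one of them vanishes at infinitely many points of the arc, and is therefore divisible by $b-a^{2^\kappa}$. Its degree is at least $2^\kappa$, and before the substitution it was at least $2^{\kappa-1}$.

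(b) Fix $a=1/2$, write $\hat\Sigb(b)$ for the sample block-circulant matrix, and put $\delta=2^{-2^\kappa}$. The lags are feasible for $b=0$ and infeasible for $b=\delta$. By \eqref{e:W} and \eqref{e:samples}, the $mN\times T$ matrix of samples and its derivative in $b$ have bounded operator norms. Hence
$$
\|\hat\Sigb(\delta)-\hat\Sigb(0)\|\le c_3\delta/T .
$$
Let $\Sigb>0$ be any extension of the lags for $b=0$. Then $\Sigb+\hat\Sigb(\delta)-\hat\Sigb(0)$ extends the lags for $b=\delta$, so it is not positive definite. Also, $\hat\Tb_n$ is a principal submatrix of $\Sigb$. Therefore
$$
\lambda_{\min}(\Sigb)\le c_3\delta/T,\qquad\lambda_{\max}(\Sigb)\ge c_1/T,
$$
which proves the bound on the condition number. Taking $\Sigb=\hat\Mb^{-1}$ gives $\tr\hat\Mb\ge T/(c_3\delta)$. Since $\hat\Tb_n>0$ forces $NT\ge m$, some diagonal entry of $\hat\Mb$ is at least $1/(c_3N^2\delta)$.

Finally, by \eqref{e:W} the samples for $(a,b)=(1/2,0)$ have bounded entries and a common denominator independent of $\kappa$. Clearing it changes only the constants.
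\hfill$\Box$

\section{Relation with earlier work on covariance selection}\label{sec:rel}

Sufficient conditions for a circulant extension go back to Dembo, Mallows and Shepp \cite{DMS} in the scalar case, and to \cite{CFPP} and Carli and Georgiou \cite{CG} in the block case. An explicit necessary and sufficient condition for $m=n=1$ is given in \cite[Proposition 3.1]{CFPP2}. Lindquist and Picci \cite{LP}, and Lindquist, Masiero and Picci \cite{LMP}, describe the feasible data by duality with the symbols which are positive at the roots of unity. That description is itself a conic feasibility problem. Theorem \ref{t:dich}(b) shows that, for $n\ge2$ and $N\ge2n+2$, no essentially easier one can replace it. Its geometric content is Lemma \ref{l:face}: the cone $\mathcal G_+$ is linearly isomorphic to $\mathcal K_1$, which is a face of the cone of complex positive symbols.

Problem \ref{p:ext} is a special case of the completion problem underlying Dempster's covariance selection \cite{Dem}. Laurent \cite{Lau} identified polynomial cases of positive semidefinite completion, including chordal patterns. Equivalence with semidefinite feasibility has recently been proved for a decision problem on the Max-Cut relaxation \cite{BCN}, where an arbitrary graph is available to carry the instance. Here the block pattern is fixed, and the data must be stationary and must come from samples. Theorem \ref{t:dich}(a) shows that these restrictions matter: at order one they allow a polynomial test, although the pattern is not chordal for $N\ge4$.

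Doubly exponential behavior of general semidefinite programs is classical \cite{Ram,PK}, and the divisibility argument in Theorem \ref{t:uncond}(a) is of the kind used for quantifier elimination in \cite{DH}. The use of two resolutions of the identity in Section \ref{sec:rigid} was suggested by the wildness results of Kruglyak and Samoilenko \cite{KS}. To our knowledge, the new ingredients are the rigid constraint on a proper subspace, its realization by rational periodic samples, and the reduction for order one.

Our lower bounds concern exact computation on worst-case data. They do not conflict with the good numerical performance reported in \cite{CFPP2}. They do show that no algorithm can print the estimate in fixed-point notation, even with absolute error $1$, in time polynomial in the input size and the condition number of $\hat\Tb_n$. On the line, the same lags yield an autoregressive model by one well-conditioned linear system.

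\section{Conclusions}

Existence of the maximum likelihood reciprocal model for rational samples is decidable in polynomial time when $n=1$ or $N=2n+1$. For every other fixed order and period it is equivalent to semidefinite feasibility. In those cases, as the dimension grows, sign criteria need exponential degree and the estimate can be doubly exponentially large.

The algorithm for order one uses the samples themselves, and not only $\hat\Sigma_0$ and $\hat\Sigma_1$. We have not determined the complexity of Problem \ref{p:ext} for $n=1$ and arbitrary lags.

\end{document}
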